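\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Rbar}{\overline{R}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\hy}{\widehat{y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Conservative Bandits by Betting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of adversarial conservative bandits. A learner has $K$ unknown arms and a default arm that pays $\mu$. At all times it must have earned at least a $1-\alpha$ fraction of what the default would have paid. Wu, Shariff, Lattimore and Szepesv\'ari (2016) showed that this requirement adds at most $\widetilde O(K/(\alpha\mu)^2)$ to the regret, and asked whether the square is necessary. It is not, and neither is the dependence on $1/\mu$. We give an efficient algorithm that meets the requirement on every sample path and has pseudo-regret
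\[
O\Big(\sqrt{Kn}+\frac{K+\log(1+\alpha\mu n)}{\alpha}\Big)
\]
at every horizon $n$, against adaptive adversaries. For all $K\ge2$ and $\mu\le1/2$ we prove that this rate, capped at $n$, is optimal up to a universal constant, logarithm included. We also obtain high-probability bounds and extensions to expert advice and linear rewards. The algorithm treats its surplus as a gambler's wealth, and uses that wealth to set the probability of leaving the default.
\end{abstract}

{\small\hypersetup{linkcolor=black}\setcounter{tocdepth}{1}\tableofcontents}

\section{Introduction}
\label{sec:intro}

A learning system is often brought in to replace a policy that already works. Its owner may accept some experimentation, but only if cumulative performance never falls far below that of the old policy. An ordinary regret bound gives no such assurance, since it allows large early losses to be recovered later.

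Wu, Shariff, Lattimore and Szepesv\'ari~\cite{wu} formalized this as the \emph{conservative bandit} problem. There are $K$ unknown arms and one default arm with reward $\mu$. The learner minimizes regret over $n$ rounds subject to
\[
\text{total reward in the first $t$ rounds}\ \ge\ (1-\alpha)\mu t\qquad\text{for every }t.
\]
For stochastic rewards, they showed that the constraint adds $\widetilde O(K/(\alpha\mu))$ to the usual regret. For adversarial rewards in $[0,1]$, they proved that with probability $1-\delta$ their algorithm has regret
\begin{equation}
\label{eq:old}
O\Big(\sqrt{Kn\log K}\,\log(n/\delta)+\frac{K\log K\,\log^2(n/\delta)}{\alpha^2\mu^2}\Big).
\end{equation}
They left open whether the quadratic price comes from their algorithm, from their analysis, or from the adversarial problem itself. To our knowledge, the price in \eqref{eq:old} has not been improved since. The question decides when learning can begin: \eqref{eq:old} is vacuous for the first $K/(\alpha\mu)^2$ rounds.

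The source of the square is easy to describe. The algorithm of \cite{wu} follows a standard bandit algorithm when this is safe and plays the default otherwise. After $t$ rounds the standard algorithm may have lost $\sqrt{Kt}$, while the constraint permits a loss of $\alpha\mu t$. The learner may thus have to wait for about $K/(\alpha\mu)^2$ rounds. With stochastic rewards, a long wait indicates that the default is nearly optimal, so waiting is cheap. An adversary can instead raise the rewards exactly when the learner is not looking.

\textbf{Contributions.} We resolve the question of \cite{wu}.
\begin{enumerate}
\item We show that for all $K\ge2$, $n\ge1$, $\alpha\in(0,1]$ and $\mu\in(0,1/2]$, the minimax pseudo-regret against adaptive adversaries is
\begin{equation}
\label{eq:rate}
\Theta\Big(\min\Big\{n,\ \sqrt{Kn}+\frac{K+\log(1+\alpha\mu n)}{\alpha}\Big\}\Big).
\end{equation}
The upper bound holds for every $K\ge1$ and $\mu\in(0,1]$. The algorithm never violates the constraint and does not know $n$.
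\item We improve \eqref{eq:old} in its own, high-probability sense, to
\[
O\Big(\sqrt{Kn\log(2K/\delta)}+\frac{K\log(2K/\delta)+\log(1+\alpha\mu n)}{\alpha}\Big),
\]
and show that the term $K\log(1/\delta)/\alpha$ is necessary. The method also handles bandits with expert advice and adversarial linear bandits.
\item We show that the adversarial problem does have some intrinsic extra difficulty. The logarithm in \eqref{eq:rate} is forced even with a single unknown arm, where it disappears if the rewards are i.i.d.
\end{enumerate}

The method can be pictured as a lottery. Leaving the default amounts to buying a ticket at price $\mu$ for a prize in $[0,1]$. A gambler receives an income of $\alpha\mu$ per round and may never go into debt. With a probability $w$ that increases with her wealth, she lets a bandit algorithm choose a ticket. Since that algorithm is consulted only part of the time, it records a prize $x$ as roughly $x/w$. These inflated records are the obstacle to a regret bound. However, $w$ is small only when the gambler is poor, and a prize is then worth much more to her than its face value, because it pays for future tickets. We choose $w$ so that the two effects cancel. Separately, she spends a small part of her income on exploratory tickets, which absorb the second-order error of the bandit algorithm.

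\textbf{Additional Related Work.}
Later work on conservative bandits has mostly concerned stochastic rewards~\cite{kazerouni,garcelon,du}. Conservative online convex optimization was studied under full information in \cite{bernasconi}. With full information, one can have nearly constant regret to a distinguished action and low regret to all others~\cite{evendar,sani}. M\"uller et al.~\cite{muller} obtain such a guarantee under bandit feedback when the distinguished strategy gives every arm positive probability, which excludes a default arm.

After \cite{wu}, the closest result is due to Lattimore~\cite{lattimore}. An unbalanced version of Exp3 has expected regret $B$ to one arm and $\widetilde O(Kn/B)$ to the rest, for $B\lesssim\sqrt{Kn}$. Taking $B=\alpha\mu n$ gives a price linear in $1/(\alpha\mu)$, but meets the constraint only in expectation and at one known horizon.

We use several existing techniques. Betting as a design principle for online learning is developed in \cite{orabona}, and the separation of a one-dimensional bettor from a learner that picks the direction appears in \cite{cutkosky}. Cancelling the cost of importance weighting with a negative term from a master algorithm is the idea behind Corral~\cite{corral}. Our inner algorithms are variants of INF~\cite{audibert,zimmert}, Exp4~\cite{auer} and exponential weights for linear bandits~\cite{bubeck}. The logarithmic estimator in Section~\ref{sec:experts} follows Audibert and Bubeck~\cite{audibert}. Our logarithmic lower bound uses a Lyapunov argument of the kind Lamperti~\cite{lamperti} introduced for random walks with vanishing drift.

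\section{Preliminaries}
\label{sec:prelims}

The arms are $0,1,\dots,K$, and arm $0$ is the default. Fix $\alpha,\mu\in(0,1]$ and write
\[
N=K+1,\qquad \beta=\alpha\mu.
\]
All logarithms are natural.

\textbf{Problem Formulation.}
In round $t$ an adversary chooses $X_t\in[0,1]^N$ with $X_{t,0}=\mu$. Simultaneously, the learner chooses a possibly random arm $I_t$, and then observes $X_{t,I_t}$ only. The adversary is \emph{adaptive}: it may randomize and may use the entire past. If it fixes a table of rewards in advance, we call it \emph{oblivious}. The learner's \emph{surplus} is
\[
Z_t=\sum_{s=1}^t\big(X_{s,I_s}-(1-\alpha)\mu\big),\qquad Z_0=0.
\]

\begin{definition}
A learner is \emph{conservative} if, against every adversary, $Z_t\ge0$ for all $t$ with probability one. It is \emph{weakly conservative} if this event has probability at least $3/4$ against every adversary.
\end{definition}

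Our algorithms are conservative, and our lower bounds apply to all weakly conservative learners. The \emph{regret} and \emph{pseudo-regret} are
\[
R_n=\max_{0\le i\le K}\sum_{t=1}^n(X_{t,i}-X_{t,I_t}),\qquad
\Rbar_n=\max_{0\le i\le K}\E\sum_{t=1}^n(X_{t,i}-X_{t,I_t}).
\]
For a fixed table of rewards, $\Rbar_n=\E R_n$.

\textbf{Martingales.}
In the analysis of our algorithms, $\E_t$ denotes expectation conditional on everything determined before the learner's draw in round $t$, including $X_t$. If $F_t\ge0$ is determined by the end of round $t$ and $\E_tF_t\le1$, then $\prod_{s\le t}F_s$ is a nonnegative supermartingale. Hence, for every $n$ and $\ell>0$,
\begin{equation}
\label{eq:markov}
\Pr\Big(\sum_{t\le n}\log F_t\ge\ell\Big)\le e^{-\ell}.
\end{equation}
We will also use that $e^x\le1+x+x^2$ for $x\le1$.

\section{Methods}
\label{sec:methods}

Section~\ref{sec:betting} describes the betting rule, which is the only part of the method that looks at the surplus. Sections~\ref{sec:mab}, \ref{sec:experts} and \ref{sec:linear} combine it with three inner algorithms.

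\subsection{Exploring by betting}
\label{sec:betting}

Define the \emph{wealth} $W_t=Z_t+\mu$, and let $v_t=Z_{t-1}+\beta$. Then
\[
W_t=v_t+X_{t,I_t},
\]
and the constraint reads $W_t\ge\mu$. If $v_t\ge\mu$, every arm is safe and we call round $t$ \emph{active}. Otherwise we call it \emph{idle}. Let $\cT_n$ be the set of active rounds among the first $n$.

We measure the cost of having wealth $x>0$ by the potential
\begin{equation}
\label{eq:potential}
\Psi_t(x)=\frac{16}{\alpha}\log\Big(1+\frac{B_t}{1+x}\Big)+\frac{4\mu}{\alpha x},\qquad B_t=2+\beta t.
\end{equation}
The first term is a logarithmic utility, negated and flattened once the wealth exceeds the total income so far. The second term pays for idle rounds.

Fix deterministic exploration rates $\gamma_t\in(0,\alpha/8]$. In an active round, the \emph{stake} is
\begin{equation}
\label{eq:stake}
w_t=\frac1{1+\lambda_t+2\gamma_t},\quad\text{where}\quad \lambda_t=\Psi_t(v_t)-\Psi_t(v_t+1)>0.
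\end{equation}
Here $1+\lambda_t$ is the value of a unit prize: its face value plus the drop in potential that it causes. When $1\ll v_t\ll\min\{B_t,1/\alpha\}$, we have $w_t\approx\alpha v_t/16$, so the stake is proportional to wealth.

An inner algorithm supplies a distribution $q_t$ on all $N$ arms and an exploration vector $e_t\in[0,\infty)^N$ with $\sum_ie_{t,i}\le\gamma_t$. Algorithm~\ref{alg:main} combines them. Its sampling step is well defined because $w_t+\gamma_t\le(1+2\gamma_t)^{-1}+\gamma_t\le1$. The outcome $J_t=\bot$ means that no bet is placed. We distinguish it from $J_t=0$, in which the default is drawn as an ordinary arm.

\begin{algorithm}[t]
\caption{Conservative exploration by betting}
\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} $\alpha$, $\mu$, rates $\gamma_t\in(0,\alpha/8]$, an inner algorithm
\For{$t=1,2,\dots$}
\State $v_t\gets Z_{t-1}+\beta$
\If{$v_t<\mu$}
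\State Play $I_t=0$
\Else
\State Get $q_t$ and $e_t$ from the inner algorithm, and compute $w_t$ by \eqref{eq:stake}
\State $p_t\gets w_tq_t+e_t$
\State Draw $J_t=i$ with probability $p_{t,i}$, and $J_t=\bot$ with the remaining probability
\State If $J_t=\bot$, play $I_t=0$. Otherwise play $I_t=J_t$ and update the inner algorithm
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The inner algorithms will be compared with the \emph{credited reward}
\[
U_t=\begin{cases}
1&\text{if $t$ is idle},\\
X_{t,J_t}/w_t&\text{if $t$ is active and }J_t\ne\bot,\\
0&\text{if $t$ is active and }J_t=\bot.
\end{cases}
\]
This counts every idle round as a perfect one and inflates every prize by $1/w_t$. Our first result says that the learner really earns almost all of this credit, whatever the inner algorithm does. Proofs are in Appendix~\ref{app:proofs}.

\begin{proposition}
\label{prop:betting}
Algorithm~\ref{alg:main} is conservative. Let $C_n=\frac{21}{\alpha}\log(3+\beta n)+3\sum_{t\le n}\gamma_t$. For every adversary and every $n$,
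\begin{equation}
\label{eq:credit-mean}
\E\bigg[\sum_{t=1}^n(U_t-X_{t,I_t})+\frac\beta8\sum_{t\in\cT_n}\lambda_t\bigg]\le C_n.
\end{equation}
Moreover, for every $\ell>0$, with probability at least $1-e^{-\ell}$,
\begin{equation}
\label{eq:credit-tail}
\sum_{t=1}^n(U_t-X_{t,I_t})\le C_n+\frac{64\ell}{\alpha}+6\sqrt{n\ell}.
\end{equation}
\end{proposition}

The number of arms does not appear in Proposition~\ref{prop:betting}. This is why the logarithm in \eqref{eq:rate} is added to $K$ and does not multiply it.

\subsection{Multi-armed bandits}
\label{sec:mab}

Let $\gamma_t=\min\{\alpha/8,\sqrt{N/t}\}$ and $\eta_t=\gamma_t/\sqrt N$. The inner algorithm keeps the importance-weighted scores
\[
S_{t,i}=\sum_{s\in\cT_t}\frac{X_{s,i}\ind\{J_s=i\}}{p_{s,i}}
\]
and proposes
\begin{equation}
\label{eq:inner-mab}
q_{t,i}=\frac1{\eta_t^2(\nu_t-S_{t-1,i})^2},\qquad e_{t,i}=\eta_t\sqrt{q_{t,i}}.
\end{equation}
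Here $\nu_t>\max_iS_{t-1,i}$ is the unique number for which $q_t$ sums to one. It can be found by a one-dimensional search. By Cauchy--Schwarz, $\sum_ie_{t,i}\le\gamma_t$, as required.

\begin{proposition}
\label{prop:mab}
Algorithm~\ref{alg:main} with inner algorithm \eqref{eq:inner-mab} is conservative and, for every adversary and every $n$,
\[
\Rbar_n\le8\sqrt{Nn}+\frac{16N+21\log(3+\alpha\mu n)}{\alpha}.
\]
\end{proposition}

For small $\mu$, this can be below the lower bound $\Omega(K/(\alpha\mu))$ of \cite{wu}. There is no contradiction, because that bound is proved for Gaussian rewards with unit variance. A reward in $[0,1]$ with mean near $\mu$ has variance at most about $\mu$. Our analysis benefits from this by estimating gains, so that a ticket that wins nothing changes no score.

\subsection{High probability and expert advice}
\label{sec:experts}

We next bound the realized regret, in the more general setting of expert advice. Before round $t$, each of $M$ experts announces a distribution $a_{t,j}$ on the arms, chosen by the adversary. Expert $j$ earns $y_{t,j}=\ip{a_{t,j}}{X_t}$. Contextual bandits with a finite policy class are a special case.

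Fix $\delta\in(0,1)$. Let $\ell=\log(2M/\delta)$, $\gamma_t=\min\{\alpha/8,\sqrt{N\ell/t}\}$ and $\eta_t=\gamma_t/N$. In an active round, set $\hy_{t,j}=a_{t,j}(J_t)X_{t,J_t}/p_{t,J_t}$, with $\hy_{t,j}=0$ if $J_t=\bot$. The inner algorithm is
\begin{equation}
\label{eq:inner-experts}
\begin{gathered}
S_{t,j}=\sum_{s\in\cT_t}\frac1{\eta_s}\log\frac1{1-\eta_s\hy_{s,j}},\qquad
\rho_{t,j}=\frac{e^{\eta_tS_{t-1,j}}}{\sum_ke^{\eta_tS_{t-1,k}}},\\
q_t=\sum_j\rho_{t,j}a_{t,j},\qquad e_{t,i}=\eta_t.
\end{gathered}
\end{equation}
The scores are finite. Indeed, if $\hy_{t,j}>0$ then $q_{t,J_t}>0$, so $p_{t,J_t}>\eta_t$ and $\eta_t\hy_{t,j}<1$.

\begin{proposition}
\label{prop:experts}
Algorithm~\ref{alg:main} with inner algorithm \eqref{eq:inner-experts} is conservative. For every adversary and every $n$, with probability at least $1-\delta$,
\[
\max_{j\le M}\sum_{t=1}^n(y_{t,j}-X_{t,I_t})\le13\sqrt{Nn\log(2M/\delta)}+\frac{48N\log(2M/\delta)+21\log(3+\alpha\mu n)}{\alpha}.
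\]
\end{proposition}

With one constant expert for each arm, $M=N$ and the left side is $R_n$. This gives the improvement of \eqref{eq:old} stated in the introduction.

\subsection{Linear rewards}
\label{sec:linear}

Suppose that $X_{t,i}=\ip{\phi_i}{\theta_t}\in[0,1]$, where the known features $\phi_0,\dots,\phi_K$ span $\mathbb R^d$ and the adversary chooses $\theta_t$. A default that lies outside the linear model can be included by giving it a coordinate of its own. By the Kiefer--Wolfowitz theorem~\cite{kw}, there is a distribution $\pi$ on the arms such that $V_\pi=\sum_i\pi_i\phi_i\phi_i^\top$ is invertible and $\phi_i^\top V_\pi^{-1}\phi_i\le d$ for every $i$.

Let $\gamma_t=\min\{\beta/8,\sqrt{d\log(N)/t}\}$ and $\eta_t=\gamma_t/d$. In an active round, put $V_t=\sum_ip_{t,i}\phi_i\phi_i^\top$ and $\hX_{t,i}=\phi_i^\top V_t^{-1}\phi_{J_t}X_{t,J_t}$, with $\hX_t=0$ if $J_t=\bot$. The inner algorithm is
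\begin{equation}
\label{eq:inner-linear}
S_{t,i}=\sum_{s\in\cT_t}\hX_{s,i},\qquad q_{t,i}\propto e^{\eta_tS_{t-1,i}},\qquad e_t=\gamma_t\pi.
\end{equation}
The estimates may now be negative. We pay for their variance with the extra term on the left of \eqref{eq:credit-mean}.

\begin{proposition}
\label{prop:linear}
Algorithm~\ref{alg:main} with inner algorithm \eqref{eq:inner-linear} is conservative and, for every adversary with linear rewards and every $n$,
\[
\Rbar_n\le11\sqrt{dn\log N}+\frac{8d\log N}{\alpha\mu}+\frac{21\log(3+\alpha\mu n)}{\alpha}.
\]
\end{proposition}

\section{Lower bounds}
\label{sec:lower}

We return to the multi-armed problem. The term $\sqrt{Kn}$ is the usual price of bandit feedback, and $K/\alpha$ is the time needed to afford one pull of each arm. The logarithm requires a different construction.

Let the adversary make all unknown arms better than the default, by a margin inversely proportional to the learner's wealth. The learner would like to bet in every round. But the margin is so small that betting does not increase the expected logarithm of its wealth. The log-wealth must nevertheless grow, because income keeps arriving. In expectation, all of this growth therefore comes from rounds in which the default is played, and each unit of it costs regret of order $1/\alpha$.

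\begin{proposition}
\label{prop:lower}
Let $\mu\le1/2$ and fix a weakly conservative learner.
\begin{enumerate}
\item[(a)] If $K\ge2$, some oblivious adversary forces $\Rbar_n\ge\frac1{20}\min\{n,\sqrt{Kn}\}$.
\item[(b)] If $K\ge2$, some oblivious adversary forces $\Rbar_n\ge\frac3{64}\min\{n,K/\alpha\}$.
\item[(c)] For every $K\ge1$, some adaptive adversary forces
\[
\Rbar_n\ge\frac1{32\alpha}\log\frac L4,\quad\text{where}\quad L=\min\Big\{\frac{\beta n}4,\frac1{16\alpha}\Big\}.
\]
\item[(d)] Let $K\ge2$ and $\alpha\le1/8$, and let $\ell\ge1$ be an integer with $m=\lfloor K\ell/(2\alpha)\rfloor\le n$. Some oblivious adversary forces $\Pr(R_n\ge m/8)\ge8^{-\ell-1}$.
\end{enumerate}
\end{proposition}

Part (d) shows that the term $K\log(1/\delta)/\alpha$ in Proposition~\ref{prop:experts} is needed. Parts (a)--(c), together with Proposition~\ref{prop:mab}, give our main result.

\begin{proposition}
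\label{prop:minimax}
Let $K\ge2$, $n\ge1$, $\alpha\in(0,1]$ and $\mu\in(0,1/2]$. Let $R_n^\star$ be the infimum over conservative learners of the supremum of $\Rbar_n$ over adaptive adversaries. Then, up to universal constant factors,
\[
R_n^\star\asymp\min\Big\{n,\ \sqrt{Kn}+\frac{K+\log(1+\alpha\mu n)}{\alpha}\Big\}.
\]
The same holds if the infimum is over weakly conservative learners.
\end{proposition}

Finally, the logarithm separates adversarial rewards from stochastic ones.

\begin{proposition}
\label{prop:separation}
Let $K=1$, $\mu=1/2$ and $n=1/\alpha^2$, where $1/\alpha$ is an integer. There is a conservative learner with $\Rbar_n\le5/(4\alpha)$ whenever the rewards of arm $1$ are i.i.d. In contrast, for every weakly conservative learner, some adaptive adversary forces $\Rbar_n\ge\frac1{32\alpha}\log\frac1{64\alpha}$.
\end{proposition}

\section{Summary}
\label{sec:summary}

In adversarial bandits, staying within a factor $1-\alpha$ of a default arm has a price of order $(K+\log(1+\alpha\mu n))/\alpha$. The quadratic price in \cite{wu} is thus avoidable, while an additive logarithmic penalty is intrinsic. All of our upper bounds come from one betting rule, under which importance-weighted rewards and actual rewards have nearly the same total.

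\textbf{Limitations.} As in the adversarial model of \cite{wu}, the reward of the default is constant. We do not treat a default whose rewards are themselves adversarial and unobserved. The logarithmic lower bound uses an adaptive adversary. Against oblivious adversaries, our bounds match when $K+\alpha\sqrt{Kn}\gtrsim\log(1+\alpha\mu n)$, and we do not know whether the logarithmic term is needed otherwise. We also make no claim of optimality for $\mu$ close to $1$, for the dependence on $M$ in Proposition~\ref{prop:experts}, or for Proposition~\ref{prop:linear}.

\begin{thebibliography}{99}
\small

\bibitem{wu} Y.~Wu, R.~Shariff, T.~Lattimore, and C.~Szepesv\'ari. Conservative bandits. In \emph{ICML}, 2016.

\bibitem{kazerouni} A.~Kazerouni, M.~Ghavamzadeh, Y.~Abbasi-Yadkori, and B.~Van Roy. Conservative contextual linear bandits. In \emph{NeurIPS}, 2017.

\bibitem{garcelon} E.~Garcelon, M.~Ghavamzadeh, A.~Lazaric, and M.~Pirotta. Improved algorithms for conservative exploration in bandits. In \emph{AAAI}, 2020.

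\bibitem{du} Y.~Du, S.~Wang, and L.~Huang. A one-size-fits-all solution to conservative bandit problems. In \emph{AAAI}, 2021.

\bibitem{bernasconi} M.~Bernasconi de Luca, E.~Vittori, F.~Trov\`o, and M.~Restelli. Conservative online convex optimization. In \emph{ECML PKDD}, 2021.

\bibitem{evendar} E.~Even-Dar, M.~Kearns, Y.~Mansour, and J.~Wortman. Regret to the best vs.\ regret to the average. \emph{Machine Learning}, 72, 2008.

\bibitem{sani} A.~Sani, G.~Neu, and A.~Lazaric. Exploiting easy data in online optimization. In \emph{NeurIPS}, 2014.

\bibitem{muller} A.~M\"uller, J.~Schneider, S.~Skoulakis, L.~Viano, and V.~Cevher. Best of both worlds: Regret minimization versus minimax play. In \emph{ICML}, 2025.

\bibitem{lattimore} T.~Lattimore. The Pareto regret frontier for bandits. In \emph{NeurIPS}, 2015.

\bibitem{orabona} F.~Orabona and D.~P\'al. Coin betting and parameter-free online learning. In \emph{NeurIPS}, 2016.

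\bibitem{cutkosky} A.~Cutkosky and F.~Orabona. Black-box reductions for parameter-free online learning in Banach spaces. In \emph{COLT}, 2018.

\bibitem{corral} A.~Agarwal, H.~Luo, B.~Neyshabur, and R.~E. Schapire. Corralling a band of bandit algorithms. In \emph{COLT}, 2017.

\bibitem{audibert} J.-Y. Audibert and S.~Bubeck. Regret bounds and minimax policies under partial monitoring. \emph{Journal of Machine Learning Research}, 11, 2010.

\bibitem{zimmert} J.~Zimmert and Y.~Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. \emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32, 2002.

\bibitem{bubeck} S.~Bubeck, N.~Cesa-Bianchi, and S.~M. Kakade. Towards minimax policies for online linear optimization with bandit feedback. In \emph{COLT}, 2012.

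\bibitem{lamperti} J.~Lamperti. Criteria for the recurrence or transience of stochastic process.~I. \emph{Journal of Mathematical Analysis and Applications}, 1, 1960.

\bibitem{kw} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 12, 1960.

\bibitem{kingman} J.~F.~C. Kingman. Some inequalities for the queue GI/G/1. \emph{Biometrika}, 49, 1962.

\end{thebibliography}

\newpage
\appendix

\section{Omitted proofs}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:betting}}

We first record what we need from the potential. In the lemma, $A$ is the potential lost on a ticket that wins nothing, and $G$ is the potential gained from one round of income.

\begin{lemma}
\label{lem:potential}
Fix $t$ and write $\Psi=\Psi_t$ and $B=B_t$. The function $\Psi$ is positive, decreasing and convex. For $v>0$ let
\[
\lambda=\Psi(v)-\Psi(v+1),\quad A=\Psi(v)-\Psi(v+\mu),\quad G=\Psi(v+\mu-\beta)-\Psi(v+\mu).
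\]
If $v<\mu$, then $G\ge1$. If $v\ge\mu$, then
\[
\text{(i) } \mu\lambda\le A\le\lambda\le\frac{16}\alpha,\qquad
\text{(ii) } G\ge\frac{\alpha A}2,\qquad
\text{(iii) } \frac{\mu+A}{1+\lambda}\le\mu+\frac{\alpha A}4+\frac\mu B.
\]
\end{lemma}

\begin{proof}
Let
\[
u(x)=-\Psi'(x)=\frac{16B}{\alpha(1+x)(1+x+B)}+\frac{4\mu}{\alpha x^2}.
\]
This is positive and decreasing, so $\Psi$ is decreasing and convex, and $G\ge\beta u(v+\mu)$. Positivity of $\Psi$ is clear from \eqref{eq:potential}. Note also that $x^2u(x)$ is nondecreasing.

If $v<\mu$, then $G\ge\beta u(2\mu)\ge\alpha\mu\cdot4\mu/(4\alpha\mu^2)=1$. From now on let $v\ge\mu$.

For (i), convexity gives $A\ge\mu\lambda$, and monotonicity gives $A\le\lambda$. Moreover,
\[
\lambda\le\frac{16}\alpha\log\frac{v+2}{v+1}+\frac{4\mu}{\alpha v}\le\frac{16\log2+4}{\alpha}\le\frac{16}\alpha.
\]

For (ii), monotonicity of $x^2u(x)$ gives
\[
A\le(v+\mu)^2u(v+\mu)\int_v^{v+\mu}\frac{dx}{x^2}=\frac{v+\mu}{v}\,\mu\,u(v+\mu)\le2\mu\,u(v+\mu)\le\frac{2G}\alpha.
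\]

For (iii), the same monotonicity gives $\lambda\ge v^2u(v)\int_v^{v+1}x^{-2}dx=u(v)\,v/(v+1)$. Since $A\le\mu u(v)$, we get $vA\le(v+1)\mu\lambda$. Rearranging this in two ways,
\[
A-\mu\lambda\le\frac{\mu\lambda}{v}\qquad\text{and}\qquad A-\mu\lambda\le\frac A{v+1}.
\]
If $v\ge B$, the first bound is at most $\lambda\mu/B$. If $v<B$, put $x=v+1\in[1,B+1]$. The function $(1+x)(1+x+B)/x=x+2+B+(1+B)/x$ is convex and equals $2B+4\le4B$ at both ends of this interval. Hence $(v+1)\lambda\ge xu(x)\ge4/\alpha$, and the second bound is at most $\lambda\alpha A/4$. In both cases,
\[
\frac{\mu+A}{1+\lambda}-\mu=\frac{A-\mu\lambda}{1+\lambda}\le\frac{\alpha A}4+\frac\mu B.\qedhere
\]
\end{proof}

Write $A_t$ and $G_t$ for the quantities of Lemma~\ref{lem:potential} at $v=v_t$, and note that $W_{t-1}=v_t+\mu-\beta$. The rest of the proof has four steps.

\paragraph{The constraint.}
In an idle round, $Z_t=Z_{t-1}+\beta$. In an active round, $Z_t=v_t-\mu+X_{t,I_t}\ge0$. By induction, $Z_t\ge0$ on every sample path. In particular $v_t>0$ and $W_t\ge\mu$, so all the potentials below are defined.

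\paragraph{A single round.}
Let $Y_t=X_{t,I_t}+\Psi_t(W_{t-1})-\Psi_t(W_t)$. In an idle round, $Y_t=\mu+G_t\ge1=U_t$.

Consider an active round. If $J_t=\bot$, then $U_t-Y_t=-\mu-G_t$. Otherwise let $x=X_{t,J_t}\in[0,1]$. Convexity gives $\Psi_t(v_t+x)\le\Psi_t(v_t)-\lambda_tx$, and $\Psi_t(W_{t-1})-\Psi_t(v_t)=G_t-A_t$. Therefore
\[
Y_t\ge(1+\lambda_t)x+G_t-A_t,\qquad\text{while}\qquad U_t=(1+\lambda_t+2\gamma_t)x.
\]
With $b_t=\ind\{J_t\ne\bot\}$, the two cases combine to
\begin{equation}
\label{eq:one-round}
U_t-Y_t\le2\gamma_t+b_t(\mu+A_t)-\mu-G_t.
\end{equation}
The right side does not involve $X_t$. Let $P_t=\E_tb_t\le(1+\lambda_t)^{-1}+\gamma_t$. By Lemma~\ref{lem:potential}(iii) and $\gamma_t\le\alpha/8$,
\begin{equation}
\label{eq:spend}
P_t(\mu+A_t)\le\mu+\gamma_t+\frac\mu{B_t}+\frac{3\alpha A_t}8.
\end{equation}
Put $\zeta_t=(b_t-P_t)(\mu+A_t)$, so that $\E_t\zeta_t=0$. Then \eqref{eq:one-round}, \eqref{eq:spend} and Lemma~\ref{lem:potential}(ii) give
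\[
U_t-Y_t\le3\gamma_t+\frac\mu{B_t}+\zeta_t-\frac{\alpha A_t}8.
\]

\paragraph{The bound in expectation.}
For every $x>0$ we have $\Psi_t(x)-\Psi_{t-1}(x)\le\frac{16}\alpha\log\frac{1+B_t}{1+B_{t-1}}$. Also $\Psi_0(W_0)\le(16\log3+4)/\alpha$ and $\Psi_n\ge0$. Hence
\[
\sum_{t=1}^n(Y_t-X_{t,I_t})\le\Psi_0(W_0)+\sum_{t=1}^n(\Psi_t-\Psi_{t-1})(W_{t-1})\le\frac{16\log(3+\beta n)+4}\alpha.
\]
Next, $\sum_{t\le n}\mu/B_t\le\alpha^{-1}\int_0^{\beta n}(2+x)^{-1}dx\le\alpha^{-1}\log(3+\beta n)$. Since $\log(3+\beta n)\ge1$, we obtain on every sample path
\begin{equation}
\label{eq:pathwise}
\sum_{t=1}^n(U_t-X_{t,I_t})\le C_n+\sum_{t\in\cT_n}\Big(\zeta_t-\frac{\alpha A_t}8\Big).
\end{equation}
Whether a round is active is determined before its draw. Taking expectations and using $\alpha A_t\ge\beta\lambda_t$ proves \eqref{eq:credit-mean}.

\paragraph{The tail bound.}
Since $\alpha A_t\le16$, the right side of \eqref{eq:spend} is at most $1+\frac18+\frac12+6\le8$. Thus $\E_t\zeta_t^2\le P_t(\mu+A_t)^2\le8(1+A_t)$. Let $0<\xi\le\alpha/64$. Then $\xi\zeta_t\le17/64\le1$, and
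\[
\E_te^{\xi\zeta_t}\le\exp\big(8\xi^2(1+A_t)\big)\le\exp\big(8\xi^2+\xi\alpha A_t/8\big).
\]
Apply \eqref{eq:markov} with $F_t=\exp(\xi\zeta_t-8\xi^2-\xi\alpha A_t/8)$ in active rounds and $F_t=1$ in idle rounds. With probability at least $1-e^{-\ell}$, the last sum in \eqref{eq:pathwise} is at most $8\xi n+\ell/\xi$. For $\xi=\min\{\alpha/64,\sqrt{\ell/(8n)}\}$, this is at most $64\ell/\alpha+2\sqrt{8n\ell}$, which proves \eqref{eq:credit-tail}. \qed

\subsection{Proof of Proposition~\ref{prop:mab}}

For $S\in\mathbb R^N$ define
\[
\Phi_\eta(S)=\max_q\Big\{\ip qS+\frac2\eta\sum_i\sqrt{q_i}\Big\},
\]
where $q$ ranges over distributions on the arms. Since $0\le\sum_i\sqrt{q_i}\le\sqrt N$, we have $\Phi_\eta(S)\ge\max_iS_i$, $\Phi_\eta(0)=2\sqrt N/\eta$, and
\begin{equation}
\label{eq:change-rate}
\Phi_{\eta'}(S)-\Phi_\eta(S)\le2\sqrt N\Big(\frac1{\eta'}-\frac1\eta\Big)\qquad\text{for }\eta'\le\eta.
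\end{equation}
For any $\nu>\max_iS_i$, the AM--GM inequality gives $\frac2\eta\sqrt{q_i}\le q_i(\nu-S_i)+\frac1{\eta^2(\nu-S_i)}$. Hence
\begin{equation}
\label{eq:dual}
\Phi_\eta(S)\le\nu+\sum_i\frac1{\eta^2(\nu-S_i)},
\end{equation}
with equality when the numbers $\eta^{-2}(\nu-S_i)^{-2}$ sum to one.

\paragraph{A single round.}
We claim that in every active round,
\begin{equation}
\label{eq:inner-step}
\Phi_{\eta_t}(S_t)-\Phi_{\eta_t}(S_{t-1})\le U_t.
\end{equation}
Both sides vanish if $J_t=\bot$. Suppose $J_t=i$. Let $x=X_{t,i}$, let $s=x/p_{t,i}$ be the increase in the score of arm $i$, and let $r=\nu_t-S_{t-1,i}$. By \eqref{eq:inner-mab}, $r=1/e_{t,i}$. Since $p_{t,i}>e_{t,i}$, we have $s<r$. So \eqref{eq:dual} with $\nu=\nu_t$ applies to $S_t$, and it is an equality for $S_{t-1}$. The left side of \eqref{eq:inner-step} is therefore at most
\[
\frac1{\eta_t^2}\Big(\frac1{r-s}-\frac1r\Big)=\frac{q_{t,i}\,s}{1-e_{t,i}\,s}=\frac{q_{t,i}\,x}{p_{t,i}-e_{t,i}\,x}\le\frac{q_{t,i}\,x}{p_{t,i}-e_{t,i}}=\frac x{w_t}=U_t.
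\]

\paragraph{Summing over rounds.}
The scores do not change in idle rounds, and $\eta_t$ is nonincreasing. By \eqref{eq:change-rate} and \eqref{eq:inner-step}, every arm $i$ satisfies
\[
S_{n,i}\le\Phi_{\eta_n}(S_n)\le\frac{2\sqrt N}{\eta_n}+\sum_{t\in\cT_n}U_t.
\]
Now $\E S_{n,i}=\E\sum_{t\in\cT_n}X_{t,i}$, and $X_{t,i}\le1=U_t$ in idle rounds. With \eqref{eq:credit-mean}, this gives
\[
\E\sum_{t=1}^n(X_{t,i}-X_{t,I_t})\le\frac{2N}{\gamma_n}+C_n.
\]
The proposition follows from $2N/\gamma_n\le16N/\alpha+2\sqrt{Nn}$ and $\sum_{t\le n}\gamma_t\le2\sqrt{Nn}$. \qed

\subsection{Proof of Proposition~\ref{prop:experts}}
\label{app:experts}

Here we use $\Phi_\eta(S)=\frac1\eta\log\big(\frac1M\sum_je^{\eta S_j}\big)$. It vanishes at $S=0$, is at least $\max_jS_j-\log(M)/\eta$, and is nondecreasing in $\eta$ by Jensen's inequality. Since $\eta_t$ is nonincreasing,
\begin{equation}
\label{eq:ew}
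\max_jS_{n,j}\le\frac{\log M}{\eta_n}+\sum_{t\in\cT_n}\big(\Phi_{\eta_t}(S_t)-\Phi_{\eta_t}(S_{t-1})\big).
\end{equation}

\paragraph{The scores are not too large.}
Each summand in \eqref{eq:ew} is at most $U_t$. It is zero if $J_t=\bot$ or $q_{t,J_t}=0$. Otherwise let $i=J_t$ and $x=X_{t,i}$. Using $\log z\le z-1$, the summand is
\[
\frac1{\eta_t}\log\sum_j\frac{\rho_{t,j}}{1-\eta_t\hy_{t,j}}
\le\sum_j\frac{\rho_{t,j}\,\hy_{t,j}}{1-\eta_t\hy_{t,j}}
=\sum_j\frac{\rho_{t,j}\,a_{t,j}(i)\,x}{p_{t,i}-\eta_ta_{t,j}(i)\,x}
\le\frac{q_{t,i}\,x}{p_{t,i}-\eta_t}=U_t.
\]

\paragraph{The scores are not too small.}
Fix $j$. In an active round let $s_t=S_{t,j}-S_{t-1,j}$. Since $\E_t\hy_{t,j}=y_{t,j}$,
\[
\E_te^{\eta_t(y_{t,j}-s_t)}=e^{\eta_ty_{t,j}}(1-\eta_ty_{t,j})\le1.
\]
For $t\le n$ we have $\eta_n\le\eta_t$, so Jensen's inequality gives $\E_te^{\eta_n(y_{t,j}-s_t)}\le1$. By \eqref{eq:markov} and a union bound, with probability at least $1-Me^{-\ell}=1-\delta/2$,
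\[
\sum_{t\in\cT_n}y_{t,j}\le S_{n,j}+\frac\ell{\eta_n}\qquad\text{for all }j.
\]

\paragraph{Conclusion.}
In idle rounds $y_{t,j}\le U_t$. On the event above, we therefore have $\sum_{t\le n}y_{t,j}\le2\ell/\eta_n+\sum_{t\le n}U_t$ for all $j$. The bound \eqref{eq:credit-tail} fails with probability at most $e^{-\ell}\le\delta/2$. So with probability at least $1-\delta$, the regret is at most
\[
\frac{2N\ell}{\gamma_n}+3\sum_{t\le n}\gamma_t+\frac{64\ell}\alpha+6\sqrt{n\ell}+\frac{21\log(3+\beta n)}\alpha.
\]
The first two terms total at most $16N\ell/\alpha+8\sqrt{Nn\ell}$. Since $N\ge2$, the next two total at most $32N\ell/\alpha+5\sqrt{Nn\ell}$. \qed

\subsection{Proof of Proposition~\ref{prop:linear}}

Consider an active round. Since $V_t\succeq\gamma_tV_\pi$, Cauchy--Schwarz gives $|\hX_{t,i}|\le d/\gamma_t=1/\eta_t$. Moreover,
\[
\E_t\hX_{t,i}=\phi_i^\top V_t^{-1}V_t\theta_t=X_{t,i},\qquad \E_t\hX_{t,i}^2\le\phi_i^\top V_t^{-1}\phi_i.
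\]
As $q_t\le p_t/w_t$ coordinatewise and $\sum_ip_{t,i}\phi_i^\top V_t^{-1}\phi_i=d$, we get $\sum_iq_{t,i}\E_t\hX_{t,i}^2\le d/w_t$.

Use the potential of Appendix~\ref{app:experts} with $M=N$, so that \eqref{eq:ew} holds. Its increment in round $t$ is $\eta_t^{-1}\log\sum_iq_{t,i}e^{\eta_t\hX_{t,i}}\le\sum_iq_{t,i}(\hX_{t,i}+\eta_t\hX_{t,i}^2)$. The conditional expectation of this is at most
\[
\ip{q_t}{X_t}+\frac{\gamma_t}{w_t}\le\E_tU_t+\frac{\beta\lambda_t}8+2\gamma_t.
\]
Here we used $\E_tU_t=\ip{p_t}{X_t}/w_t\ge\ip{q_t}{X_t}$, the definition \eqref{eq:stake}, and $\gamma_t\le\beta/8$. Take expectations in \eqref{eq:ew}, add the idle rounds as before, and apply \eqref{eq:credit-mean}. This gives
\[
\Rbar_n\le\frac{d\log N}{\gamma_n}+5\sum_{t\le n}\gamma_t+\frac{21\log(3+\beta n)}\alpha.
\]
The first term is at most $8d\log(N)/\beta+\sqrt{dn\log N}$, and the second is at most $10\sqrt{dn\log N}$. \qed

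\subsection{Proof of Proposition~\ref{prop:lower}}

\paragraph{Part (a).}
We use Theorem~5.1 of Auer et al.~\cite{auer} and the distribution constructed in its proof. One of $K\ge2$ arms is chosen uniformly. All rewards are then independent Bernoulli variables, with a suitable mean above $1/2$ for the chosen arm and mean $1/2$ for the others. The theorem states that every $K$-armed algorithm has expected regret at least $\frac1{20}\min\{n,\sqrt{Kn}\}$ on this random table.

Turn our learner into a $K$-armed algorithm as follows: whenever it asks for the default, pull arm $1$ and report $\mu$. Since $\mu\le1/2$, this does not decrease the expected reward. So the same lower bound holds for $\E R_n$ of our learner. By averaging, it holds on some fixed table.

\paragraph{Part (b).}
Let $m=\min\{n,\lfloor K/(2\alpha)\rfloor\}\ge\frac14\min\{n,K/\alpha\}$. Consider the \emph{zero table}, in which all unknown arms always pay $0$. On this table, $Z_m\ge0$ implies that at most $\alpha m\le K/2$ of the first $m$ pulls are of unknown arms. This has probability at least $3/4$. Hence some arm $i\ge1$ is not pulled in the first $m$ rounds with probability at least $3/8$.

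Now let arm $i$ pay $1$ in every round. The probability of that event is unchanged, because the observations agree until arm $i$ is pulled. On the event, the regret is at least $m/2$, and it is always nonnegative. Thus $\Rbar_n\ge3m/16$.

\paragraph{Part (c).}
If $L\le4$, the table in which every arm pays $\mu$ proves the claim. Let $L>4$, put $H_t=Z_t+2$, and define
\[
\tau=\inf\{t\ge1: Z_t<0\text{ or }H_t\ge L\},\qquad\sigma=\min\{\tau,n\}.
\]
Let $g_t=\mu/(16H_{t-1})$ for $t\le\tau$, and $g_t=0$ afterwards. In round $t$, the adversary draws one fresh Bernoulli variable with mean $\mu+g_t$ and assigns it to all unknown arms. Comparing with arm $1$,
\begin{equation}
\label{eq:lb-regret}
\Rbar_n\ge\E\sum_{t=1}^\sigma g_t\ind\{I_t=0\}.
\end{equation}

We first show that the wealth must grow. Each increment of $Z_t$ lies in $[-1/2,1]$ and has conditional mean at least $\beta$ given the earlier rounds. By optional stopping, $\beta\,\E\sigma\le\E Z_\sigma\le L$. Hence $\Pr(\tau>n)\le L/(\beta n)\le1/4$. The constraint is violated with probability at most $1/4$, so $H_\sigma\ge L$ with probability at least $1/2$. As $H_\sigma\ge3/2$ always,
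\begin{equation}
\label{eq:lb-growth}
\E\log H_\sigma\ge\tfrac12\log L.
\end{equation}

Next we bound the growth in a round $t\le\sigma$. Condition on the earlier rounds and on $I_t$. Write $H=H_{t-1}\in[2,L)$ and $D=H_t-H_{t-1}$. If $I_t=0$, then
\[
\log(1+D/H)\le\beta/H=16\alpha g_t.
\]
Suppose $I_t\ne0$. Since $H\le1/(16\alpha)$, we have $\beta\le g_t$, so $\E D=\beta+g_t\le2g_t$. Since $\mu\le\mu+g_t\le33/64$,
\[
\E D^2\ge(\mu+g_t)(1-\mu-g_t)\ge3\mu/8=6g_tH.
\]
For $-1<z\le1/2$ we have $\log(1+z)\le z-z^2/2+z^3/3\le z-z^2/3$. Applying this to $z=D/H\in[-1/4,1/2]$,
\[
\E\log(1+D/H)\le\frac{2g_t}H-\frac{6g_tH}{3H^2}=0.
\]
Summing over rounds and using \eqref{eq:lb-regret}, we get $\E\log H_\sigma\le\log2+16\alpha\Rbar_n$. Together with \eqref{eq:lb-growth}, this gives $16\alpha\Rbar_n\ge\frac12\log(L/4)$.

\paragraph{Part (d).}
The assumptions give $m\ge8\ell$. On the zero table, with probability at least $3/4$, at most $K\ell/2$ of the first $m$ pulls are of unknown arms. In that case at least half of these arms are pulled at most $\ell$ times. So some arm $i\ge1$ is pulled at most $\ell$ times in the first $m$ rounds with probability at least $3/8$.

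Modify the table by giving arm $i$ independent Bernoulli$(7/8)$ rewards in the first $m$ rounds, and letting every arm pay $\mu$ after round $m$. Let $E$ be the event that, in the first $m$ rounds, arm $i$ is pulled at most $\ell$ times and pays $0$ each time. Each history in $E$ is at least $8^{-\ell}$ times as likely as under the zero table. Thus $\Pr(E)\ge\frac38\,8^{-\ell}$.

Given such a history, the unobserved rewards of arm $i$ are still independent Bernoulli$(7/8)$ variables. By Markov's inequality, with probability at least $1/2$ no more than $m/4$ of them are zero. Arm $i$ then earns at least $m-\ell-m/4\ge5m/8$ in the first $m$ rounds, while the learner earns at most $m/2$. Later rounds do not change the regret. Therefore $\Pr(R_n\ge m/8)\ge\frac3{16}8^{-\ell}\ge8^{-\ell-1}$. By averaging, the same holds on some fixed table. \qed

\subsection{Proof of Proposition~\ref{prop:minimax}}

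The upper bound follows from Proposition~\ref{prop:mab} and the trivial bound $\Rbar_n\le n$. The lower bound uses only Proposition~\ref{prop:lower}, so it covers both classes of learners.

If $\sqrt{Kn}\ge n$ or $K/\alpha\ge n$, then part (a) or part (b) gives $R_n^\star\gtrsim n$. Otherwise these parts give $R_n^\star\gtrsim\sqrt{Kn}+K/\alpha$, and it remains to show that $R_n^\star\gtrsim\log(1+\beta n)/\alpha$. Since $\beta n\le\alpha n$,
\[
\beta n\le\min\{\beta n,1/\alpha\}\cdot\max\{1,\alpha^2n\}\le16L(1+\alpha\sqrt n)^2.
\]
Also $1+16L\le65\max\{1,L/4\}$. Hence
\[
\frac{\log(1+\beta n)}\alpha\le\frac{\log65}\alpha+\frac{\max\{0,\log(L/4)\}}\alpha+2\sqrt n.
\]
The three terms on the right are $O(R_n^\star)$ by parts (b), (c) and (a), respectively. \qed

\subsection{Proof of Proposition~\ref{prop:separation}}

The lower bound is Proposition~\ref{prop:lower}(c) with $L=1/(16\alpha)$.

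For the upper bound, pull arm $1$ whenever $v_t\ge\mu$, and play the default otherwise. This learner is conservative, so its regret to the default is at most $\beta n=1/(2\alpha)$. Let $\mu+\Delta$ be the mean of arm $1$. If $\Delta\le0$, there is nothing more to prove.

Let $\Delta>0$. The rewards from successive pulls of arm $1$ form an i.i.d.\ sequence $x_1,x_2,\dots$. Put $Q=\sup_{k\ge0}\sum_{j\le k}(\mu-x_j)$. Kingman's inequality~\cite{kingman} states that a random walk started at $0$, whose i.i.d.\ steps have mean $-\Delta<0$ and variance $s^2$, has expected supremum at most $s^2/(2\Delta)$. Thus $\E Q\le1/(8\Delta)$.

If the default is played in round $t$, then $\beta t-Q\le v_t<\mu$. So it is played at most $(\mu+Q)/\beta$ times. The expected regret to arm $1$ is $\Delta$ times the expected number of these rounds, which is at most
\[
\frac{\Delta(\mu+\E Q)}\beta\le\frac1\alpha+\frac1{8\beta}=\frac5{4\alpha}.
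\]
This proves the proposition. \qed

\end{document}
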